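# Random Deep ReLU Networks Are Learnable in Polynomial Time under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a deep ReLU network with random weights from labeled examples. The best previous guarantee is an approximation scheme that reaches error $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$, so its running time is superpolynomial whenever the error vanishes. We remove this limitation for Gaussian inputs and widths proportional to the input dimension $d$. For every fixed depth, we give an algorithm that reaches error $d^{-\Omega(1)}$ in polynomial time, with an exponent that does not depend on the depth. The algorithm also recovers every hidden weight matrix to vanishing relative error, up to permutations and signs in the last layer. The proof shows that the low-order Hermite tensors of the network are close to the Taylor tensors of a smoothed network. The third of these is a sum of nearly orthogonal blocks of dimension at most two, one for each hidden neuron of every layer. We recover the blocks with a robust spectral method and read the weights from higher moments.

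## 1 Introduction

Neural networks with two hidden layers are hard to learn in the worst case, even under Gaussian inputs (Daniely & Vardi, 2021; Chen et al., 2022). Daniely, Srebro & Vardi (2023a) showed that hardness survives small random perturbations of the weights. They asked whether fully random networks can be learned efficiently.

The same authors gave a partial answer (Daniely et al., 2023b). A random network of constant depth is within $\epsilon$ of a polynomial of degree $\mathrm{poly}(1/\epsilon)$, so polynomial regression learns it in time $d^{\mathrm{poly}(1/\epsilon)}$. For ReLU networks, regression of any fixed degree leaves a constant error. A polynomial-time algorithm with vanishing error has to use more of the network's structure.

We give such an algorithm for Gaussian inputs and proportional widths. The layers are dense and may expand or contract. The learner sees one scalar output and makes no queries. Our contributions are the following.

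- We prove that the Hermite tensors of a random deep ReLU network are close to the derivatives of a smoothed network. Every hidden neuron contributes its own block to the third tensor.
- We give a polynomial-time algorithm that decomposes such overcomplete block tensors under adversarial errors of small relative Frobenius norm.
- We recover the weights of all hidden layers and construct a predictor with error $d^{-\Omega(1)}$, in time $O(d^{18})$ for every fixed depth.

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\odot$. We set $\mu:=d^{-1/2}$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le Y\,\mathrm{polylog}\,d$. The threshold $B:=\exp(\sqrt{\log d})$ is $d^{o(1)}$ and eventually exceeds every polylogarithm. High probability means probability $1-o(1)$. Overwhelming probability means $1-O(d^{-D})$ for every fixed $D$.

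The letter $\delta$ denotes a positive constant that depends only on the depth and may decrease from line to line. We use four abbreviations.

- A quantity is *small* if it is $O(d^{-\delta})$.
- A statement holds for *most* indices if it fails for $O(d^{1-\delta})$ of them.
- $X\approx Y$ means $\|X-Y\|_F=O(d^{1/2-\delta})$.
- Numbers $(t_n)$ are *non-degenerate* if, for every fixed $\epsilon>0$, we have $|t_n|\ge d^{-\epsilon}$ for most $n$. Here $\delta$ may also depend on $\epsilon$.

Products of non-degenerate families are non-degenerate. A small quantity divided by a non-degenerate one is small for most indices.

## 2 Setting

The target is a network with $L$ hidden layers,
$$
x_0=x\in\mathbb R^d,\qquad g_\ell=W_\ell x_{\ell-1},\qquad x_\ell=\sigma(g_\ell),\qquad f(x)=a^Tx_L. \tag{1}
$$
Here $W_\ell\in\mathbb R^{k_\ell\times k_{\ell-1}}$, $k_0=d$, and $\sigma(t)=\sqrt2\max(t,0)$. We index the $N=k_1+\dots+k_L$ hidden neurons by $n,m,i$. For $m$ in the layer just below $n$, the weight between them is $W_{nm}$.

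**Data model.** The weights are drawn once. The learner then receives independent examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $\mathbb E[y\mid x]=f(x)$. Let $\mathrm{He}_p(x)$ be the probabilists' Hermite tensor of order $p$, and put $T_p:=\mathbb E_x[f(x)\mathrm{He}_p(x)]$.

**Learning procedure.** The algorithm has four stages.

- **i) Moments:** estimate $T_p$ for $p\le8$ by the average $\hat T_p$ of $y\,\mathrm{He}_p(x)$ over $d^9$ examples.
- **ii) Directions:** decompose $\hat T_3$ to obtain one input direction for most hidden neurons.
- **iii) Weights:** evaluate the tensors $\hat T_p$ on these directions to obtain layers, weights and signs.
- **iv) Readout:** fit a linear function of the input and all reconstructed neurons to $d^9$ new examples.

**Performance metrics.** We measure prediction by $\mathcal E(\hat f):=\mathbb E_x(\hat f(x)-f(x))^2$ and recovery by the Frobenius error of the weights. Under the assumptions below, $\mathbb E f^2=1$ and $\|W_\ell\|_F\asymp\sqrt d$. Running time counts arithmetic operations, with the usual cubic cost for eigendecompositions.

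## 3 Related Work

**Random networks —** The scheme of Daniely et al. (2023b) allows any input distribution on the sphere, any Lipschitz activation and any sufficiently large widths. It is quasi-polynomial for certain smooth activations. For ReLU, its bound at error $d^{-\Omega(1)}$ is $\exp(d^{\Omega(1)})$. Hardness is known when the input distribution may depend on the weights (Daniely & Vardi, 2020), and for statistical queries at superlogarithmic depth (Das et al., 2020; Agarwal et al., 2021).

**Recovering weights —** Moment methods learn one hidden layer under non-degeneracy conditions (Janzamin et al., 2015; Awasthi et al., 2021) or with positive output weights (Zheng, 2026; Diakonikolas et al., 2026). As in Awasthi et al., we obtain offsets from consecutive Hermite coefficients and settle the last signs by regression. The algorithm of Chen et al. (2021) handles any depth, in time exponential in the number of neurons.

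The vectors $v_n$ below are a smoothed form of the *entangled weights* of Fornasier et al. (2022) and Fiedler et al. (2021). Those works approximate them from Hessians of smooth networks and complete the reconstruction heuristically.

**Hermite expansions —** The covariance recursion for random networks is classical (Daniely et al., 2016). Daniely et al. (2023b) compare a network with a polynomial shadow network. For one layer, Demir & Doğan (2025, Appendix C) split a preactivation into a structured shift and a Gaussian bulk, and expand the averaged activation in the shift. Lemma 1 carries out such an expansion through all layers, graded by degree in the input.

**Tensor decomposition —** Clipping spectral norms and taking random slices are established tools in robust tensor decomposition (Schramm & Steurer, 2017; Hopkins et al., 2019). Ding et al. (2022) lift an overcomplete third-order tensor by contracting several copies of it. We use all three ideas. Those algorithms assume rank-one components, whereas ours have the form $\mathrm{Sym}(u\otimes u\otimes w)$.

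## 4 Assumptions

- **(A.1)** The number of hidden layers $L\ge2$ is fixed, and $d\to\infty$.
- **(A.2)** The widths satisfy $d/C_0\le k_\ell\le C_0d$ for a constant $C_0$. The learner knows the architecture.
- **(A.3)** All weights are independent. The entries of $W_\ell$ are $\mathcal N(0,1/k_{\ell-1})$, and those of $a$ are $\mathcal N(0,1/k_L)$.
- **(A.4)** Given the weights, the label noise satisfies $\mathbb E(y-f(x))^4\le C_0$.

**Discussion of Assumptions.** Assumption (A.3), with our normalization of $\sigma$, is the model of Daniely et al. (2023b). Since ReLU is homogeneous, other layerwise variances only rescale $f$. Assumption (A.2) places no order on the widths, and $N$ may exceed $d$ by any constant factor. Assumption (A.4) includes noiseless labels. Implicit constants may depend on $L$ and $C_0$.

## 5 Main Results

We first define the smoothed network. For $\xi\sim\mathcal N(0,1)$, set $q_1=0$, $\bar r_1=1$, and
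$$
s_\ell^2=1-q_\ell,\quad \sigma_\ell(t)=\mathbb E\,\sigma(t+s_\ell\xi),\quad q_{\ell+1}=\mathbb E\,\sigma_\ell(\sqrt{q_\ell}\,\xi)^2,\quad \bar r_{\ell+1}^2=\bar r_\ell^2\,\mathbb E\,\sigma_\ell'(\sqrt{q_\ell}\,\xi)^2 .
$$
Then $0<q_\ell<1$ for $\ell\ge2$. Let $F$ be the network (1) with the same weights and with $\sigma_\ell$ in place of $\sigma$ in layer $\ell$. Write $\bar g_n(x)$ for its preactivations and $z_n:=\bar g_n(0)$.

**Lemma 1 (Equivalence with the smoothed network).** *Under (A.1)–(A.4), with high probability,*
$$
\|\hat T_p-\nabla^pF(0)\|_F\le d^{-1/40}\quad\text{and}\quad\|\nabla^pF(0)\|_F\lesssim1\qquad(p\le8),
$$
*and $\mathbb E_xg_\ell\approx z_\ell$ for every layer $\ell$.*

*Proof.* Appendix A. ∎

We next describe the derivatives of $F$. For $n$ in layer $\ell$, let $h_{p,n}:=\sigma_\ell^{(p)}(z_n)$, and let $D_\ell$ be the diagonal matrix of the $h_{1,n}$. Define $V\in\mathbb R^{N\times d}$, $G\in\mathbb R^{N\times N}$ and $c\in\mathbb R^N$ by their layer blocks:
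$$
V_\ell=W_\ell D_{\ell-1}\cdots D_1W_1,\qquad G_{\ell j}=W_\ell D_{\ell-1}\cdots D_{j+1}W_{j+1}\ \ (\ell>j),\qquad c_j^T=a^TD_LG_{Lj}\ \ (j<L).
$$
The other blocks of $G$ vanish, and $c_L=a$. Write row $n$ of $V$ as $v_n=r_nu_n$, with $r_n>0$ and $\|u_n\|=1$.

Put $Y:=\bar g(x)-z$ and $\nu_n(t):=\sigma_\ell(z_n+t)-h_{0,n}-h_{1,n}t$. Substituting layer by layer gives the exact identities
$$
Y=Vx+G\,\nu(Y),\qquad F(x)=F(0)+\langle\nabla F(0),x\rangle+c^T\nu(Y). \tag{2}
$$
Collecting the cubic terms in (2) gives
$$
\sqrt d\,\nabla^3F(0)[x,x,x]=\sum_{m=1}^N\langle u_m,x\rangle^2\langle w_m,x\rangle, \tag{3}
$$
where
$$
w_m:=\sqrt d\,r_m^2\,(c_mh_{3,m}v_m+3h_{2,m}b_m),\qquad b_m:=\sum_nG_{nm}c_nh_{2,n}v_n .
$$

For a tensor of the form (3), let $P_m$ be the projector onto $E_m:=\mathrm{span}(u_m,w_m)$. Let $\beta_m$ be $\|w_m\|$ if $E_m$ is a line, and the distance from $w_m$ to $\mathrm{span}(u_m)$ otherwise. We call the tensor an *incoherent block tensor* if $N\asymp d$ and:

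- **(B.1)** $\|w_m\|\lesssim1$ for all $m$, $\|\sum_mP_m\|\lesssim1$, and $\|P_mP_n\|\lesssim\mu$ for all $m\ne n$.
- **(B.2)** The numbers $\beta_m$ are non-degenerate.

**Lemma 2 (One block for each neuron).** *With high probability, (3) is an incoherent block tensor.*

*Proof.* Appendix B. ∎

The directions $u_n$ alone do not determine the weights when a layer is wider than the input. The next lemma supplies the remaining information. Put $\tau_{p,n}:=\sqrt d\,c_nh_{p,n}r_n^p$.

**Lemma 3 (Responses of one and two neurons).** *With high probability, for all $n$ and $2\le p\le5$,*
$$
\sqrt d\,\nabla^pF(0)[u_n^{\otimes p}]=\tau_{p,n}+\tilde O(\mu). \tag{4}
$$
*For all $m$ in the layer just below $n$, and $p\in\{3,4\}$,*
$$
S^{(p)}_{nm}:=\sqrt d\,\nabla^{p+4}F(0)[u_n^{\otimes p},u_m^{\otimes4}]=r_m^4h_{4,m}\Big(\frac{\tau_{p+1,n}}{r_n}W_{nm}+r_n^ph_{p,n}X_{nm}\Big)+\tilde O(\mu^2), \tag{5}
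$$
*where $X_{nm}:=\sqrt d\sum_ic_ih_{2,i}G_{in}G_{im}$ does not depend on $p$.*

*Proof.* Appendix C. ∎

The term $X_{nm}$ comes from the higher layers and can be as large as $W_{nm}$. The two values of $p$ give two linear equations, from which it can be eliminated. It remains to find the directions.

**Theorem 4 (Robust block decomposition).** *Let $T$ be an incoherent block tensor. Let $\hat T$ be any symmetric tensor with $\|\hat T-T\|_F\le d^{1/2-1/40}$. A randomized algorithm takes $\hat T$ and, in time $O(d^{14})$, returns a list of unit vectors with the following property. With high probability, most indices $m$ can be matched one-to-one with most entries $\hat u_m$ of the list so that $\min_\pm\|\hat u_m\pm u_m\|$ is small. Here $\delta$ depends only on the exponents in (B.2).*

*Proof.* Appendix D. ∎

To compare two networks, we allow permutations within layers and padding by neurons whose weights and offsets are zero.

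**Theorem 5 (Recovery of all hidden layers).** *Under (A.1)–(A.4), stages i)–iii) return matrices $\hat W_\ell$ with $\|\hat W_\ell\|\le2B$, and vectors $\hat z_\ell$. With high probability, after permuting neurons, padding by $O(d^{1-\delta})$ neurons, and changing the signs of some rows of $(\hat W_L,\hat z_L)$,*
$$
\hat W_\ell\approx W_\ell\quad\text{and}\quad\hat z_\ell\approx z_\ell\qquad\text{for all }\ell\le L .
$$

*Proof.* Appendix E. ∎

Recovery does not immediately give prediction. Adding $a\,e^T$ to $W_L$, for a unit vector $e$, is negligible in Theorem 5 but can change $f$ by order one. We show that the harmful part of such an error is linear in the reconstructed neurons, so stage iv) removes it.

**Theorem 6 (Polynomial-time learning).** *For every $L\ge2$ there is $\delta>0$ with the following property. Under (A.1)–(A.4), the algorithm uses $2d^9$ examples and $O(d^{18})$ operations. It returns a ReLU network $\hat f$ with $L$ hidden layers, $O(d)$ neurons and skip connections to the output. With probability $1-o(1)$ over the weights, the examples and the algorithm,*
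$$
\mathcal E(\hat f)\le d^{-\delta}.
$$

*Proof.* Appendix F. ∎

## 6 Discussion

**Comparison with polynomial regression —** For every fixed $p$, the expected squared distance from $f$ to the polynomials of degree $p$ stays bounded away from zero (Appendix A). Theorem 6 therefore cannot follow from a sharper analysis of fixed-degree regression.

**Role of depth —** Moments of order at most eight suffice at every depth. Depth affects $\delta$ and how large $d$ must be. One reason is that deep layers contain more neurons that are almost always on or almost always off.

**Scope —** Our guarantee is specific to Gaussian inputs and proportional widths, so it does not contain the distribution-free result of Daniely et al. (2023b). It reaches a fixed inverse-polynomial error, and we do not claim exact recovery. The algorithm is spectral, and the result says nothing about gradient descent. We have not optimized the exponents.

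## 7 Conclusion

Random ReLU networks of constant depth and proportional width can be learned from Gaussian examples to vanishing error in polynomial time. This answers the question of Daniely et al. (2023a) for that model. Arbitrary accuracy in time $\mathrm{poly}(d,1/\epsilon)$ and substantially wider layers are not covered here.

## References

- N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.
- S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.
- S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.
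- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023a.
- A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023b.
- A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177, 2020.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303, 2021.
- A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of random deep networks. SODA, 2020.
- S. Demir, Z. Doğan. Asymptotic analysis of two-layer neural networks after one gradient step under Gaussian mixtures data with structure. ICLR, 2025.
- I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
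- J. Ding, T. d'Orsi, C.-H. Liu, S. Tiegel, D. Steurer. Fast algorithm for overcomplete order-3 tensor decomposition. arXiv:2202.06442, 2022.
- C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights. arXiv:2101.07150, 2021.
- M. Fornasier, T. Klock, M. Rauchensteiner. Robust and resource-efficient identification of two hidden layer neural networks. Constructive Approximation, 2022.
- S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT, 2019.
- M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473, 2015.
- T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
- J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
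- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

## Standard Facts Used in the Proofs

Let $\xi$ be a standard Gaussian vector, and let all dimensions be polynomial in $d$. For fixed matrices, the following hold with overwhelming probability (Vershynin, 2018; Tropp, 2015):
$$
\|A\xi\|\lesssim\|A\|_F,\qquad|\xi^TA\xi-\mathrm{tr}A|\lesssim\|A\|_F,\qquad\Big\|\sum_i\xi_iA_i\Big\|\lesssim\Big\|\sum_iA_i^2\Big\|^{1/2}\quad(A_i\text{ symmetric}).
$$
We also use Bernstein's inequality and the Gaussian Poincaré inequality $\mathrm{Var}\,\phi(\xi)\le\mathbb E\|\nabla\phi(\xi)\|^2$.

Let $X,X'$ be symmetric. Suppose $|\phi(s)-\phi(t)|\le K|s-t|$ for all eigenvalues $s$ of $X$ and $t$ of $X'$. Expanding in the two eigenbases gives
$$
\|\phi(X)-\phi(X')\|_F\le K\|X-X'\|_F. \tag{6}
$$

## A Equivalence with the Smoothed Network (Lemma 1)

**A graded expansion of one neuron.** We define probability weights $(\pi_{\ell,j})_{j\ge0}$ with $\pi_{\ell,0}=q_\ell$, starting from $\pi_{1,1}=1$. Given those of layer $\ell$, take independent $Z^{(j)}\sim\mathcal N(0,\pi_{\ell,j})$ and put $g=\sum_jZ^{(j)}$. Conditionally on $Z^{(0)}$, the Hermite expansion of $\sigma(g)$ is $\sum_j\psi_{\ell,j}$, where
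$$
\psi_{\ell,j}(Z^{(0)},\dots,Z^{(j)}):=\sum_{\alpha:\ \sum_{i\ge1}i\alpha_i=j}\sigma_\ell^{(|\alpha|)}(Z^{(0)})\prod_{i\ge1}\frac{\mathrm{He}_{\alpha_i}(Z^{(i)};\pi_{\ell,i})}{\alpha_i!}.
$$
Here $\mathrm{He}_r(\cdot\,;\pi)$ is the monic Hermite polynomial for variance $\pi$, and $\mathrm{He}_r(t;0)=t^r$. Set $\pi_{\ell+1,j}:=\mathbb E\psi_{\ell,j}^2$. These weights sum to $\mathbb E\sigma(g)^2=1$, and $\pi_{\ell+1,0}=q_{\ell+1}$.

Fix $\rho\in[0,1)$. Take a primed copy in which the pairs $(Z^{(j)},Z'^{(j)})$ are independent across $j$ and have correlation $\rho^j$. Hermite orthogonality gives
$$
\mathbb E\,\psi_{\ell,i}\psi_{\ell,j}=\mathbf 1_{i=j}\,\pi_{\ell+1,j},\qquad\mathbb E\,\psi_{\ell,i}\psi'_{\ell,j}=\mathbf 1_{i=j}\,\rho^j\pi_{\ell+1,j}. \tag{7}
$$
Let $C_\ell^\infty$ be the covariance of $(g,Z^{(0)},\dots,Z^{(8)})$ together with its primed copy. Let $\Phi_\ell$ map this vector to $(\sigma(g),\psi_{\ell,0},\dots,\psi_{\ell,8})$ together with its primed copy. Put $\mathcal M_\ell(C):=\mathbb E_{\mathcal N(0,C)}\Phi_\ell\Phi_\ell^T$. By (7), $\mathcal M_\ell(C_\ell^\infty)=C_{\ell+1}^\infty$.

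**The expansion in the finite network.** Put $W_{L+1}=a^T$, so that $g_{L+1}=f$ and $\bar g_{L+1}=F$. Define $Z_1^{(1)}(x)=W_1x$, $Z_1^{(j)}=0$ for $j\ne1$, and
$$
Z_{\ell+1}^{(j)}(x):=W_{\ell+1}\,\psi_{\ell,j}\big(Z_\ell^{(0)}(x),\dots,Z_\ell^{(j)}(x)\big),
$$
with $\psi_{\ell,j}$ applied coordinatewise. Then $Z_\ell^{(j)}$ is a polynomial in $x$ of degree at most $j$. Keeping only the leading monomial of each Hermite polynomial turns this recursion into the chain rule for Taylor series. Hence the degree-$j$ part of $Z_\ell^{(j)}$ is the $j$-th Taylor term of $\bar g_\ell$ at zero.

Let $x,x'$ be $\rho$-correlated standard Gaussian vectors. Condition on them and on the weights below layer $\ell$. The values of $(g_n,Z_n^{(0)},\dots,Z_n^{(8)})$ at $x$ and $x'$ form centered Gaussian vectors, independent across the neurons $n$ of layer $\ell$. Call their common covariance $C_\ell$. Then $C_{\ell+1}$ is the average of $\Phi_\ell\Phi_\ell^T$ over those neurons. We claim that, for every fixed $r$ and uniformly in $\rho$,
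$$
\big(\mathbb E\|C_\ell-C_\ell^\infty\|^r\big)^{1/r}=O(\mu). \tag{8}
$$

For $\ell=1$, this is concentration of the Gram matrix of $x,x'$. For the induction step, $\Phi_\ell$ has polynomial growth. The moment inequality for independent sums therefore gives $C_{\ell+1}-\mathcal M_\ell(C_\ell)=O(\mu)$ in every $L^r$.

Next, Gaussian interpolation writes $\mathcal M_\ell(C)-\mathcal M_\ell(C_\ell^\infty)$ as $C-C^\infty_\ell$ paired with expected second derivatives of $\Phi_\ell\Phi_\ell^T$ along the connecting segment. Each derivative is a function of polynomial growth, possibly multiplied by one Dirac mass at $g=0$ or $g'=0$. These expectations are bounded when $\|C-C_\ell^\infty\|\le1/2$, because $g$ and $g'$ then have variance at least $1/2$. Mollifying $\sigma$ justifies the formula. Using polynomial growth outside this neighborhood, we obtain
$$
\|\mathcal M_\ell(C)-\mathcal M_\ell(C_\ell^\infty)\|\le K(1+\|C\|)^K\|C-C_\ell^\infty\|
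$$
for a constant $K$. Hölder's inequality now proves (8).

**Extracting a Hermite tensor.** Fix $p\le8$ and let $R:=f-\sum_{j\le p}Z_{L+1}^{(j)}$. Its $p$-th Hermite tensor is $T_p-\nabla^pF(0)$. For fixed weights,
$$
\mathbb E_{x,x'}R(x)R(x')=\sum_{j\ge0}\frac{\rho^j}{j!}\|\mathbb E_x[R\,\mathrm{He}_j]\|_F^2\ge\frac{\rho^p}{p!}\|T_p-\nabla^pF(0)\|_F^2 .
$$
By (8), the expectation of the left side is $\sum_{j>p}\rho^j\pi_{L+1,j}+O(\mu)\le\rho^{p+1}+O(\mu)$. Choosing $\rho=\mu^{1/(p+1)}$ yields
$$
\mathbb E\|T_p-\nabla^pF(0)\|_F^2=O(d^{-1/18}).
$$
The same argument with $p=0$, applied to a hidden neuron, gives $\mathbb E(\mathbb E_xg_n-z_n)^2=O(\mu)$.

With high probability, $\mathbb E_xf^2\le\log d$ and $f$ is $O(1)$-Lipschitz. Then $\|T_p\|_F\lesssim1$ and $\mathbb Ey^4\lesssim1$. Since $\mathbb E\|\mathrm{He}_p(x)\|_F^4=O(d^{2p})$, the sampling error satisfies $\mathbb E\|\hat T_p-T_p\|_F^2\lesssim d^{p-9}$. Markov's inequality completes the proof. ∎

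**Remark.** By (8), $\sum_j\rho^j\,\mathbb E\|T_j\|_F^2/j!$ converges to $\sum_j\rho^j\pi_{L+1,j}$. Both are probability generating functions, so their coefficients converge. Moreover, $\pi_{2,j}>0$ for even $j$, and $\pi_{\ell+1,j}\ge\pi_{\ell,j}\,\mathbb E\sigma_\ell'(Z^{(0)})^2$ for $j\ge1$. Hence a positive amount of mass lies above every fixed degree, as stated in Section 6.

## B Block Structure of the Third Derivative (Lemma 2)

For $n$ in layer $\ell$, put $\zeta_n:=z_n/s_\ell$. Let $\varphi$ be the standard normal density. Direct differentiation gives
$$
h_{1,n}=\sqrt2\int_{-\infty}^{\zeta_n}\varphi,\qquad h_{2,n}=\frac{\sqrt2\,\varphi(\zeta_n)}{s_\ell},\qquad h_{2+p,n}=h_{2,n}(-s_\ell)^{-p}\,\mathrm{He}_p(\zeta_n). \tag{9}
$$
In particular, $h_{p,n}=O(1)$ for each fixed $p\ge1$. Write $c=H^Ta$, where $H$ depends only on $W_1,\dots,W_L$.

**Lemma 7.** *Statements (i)–(iv) hold with overwhelming probability, and (v) holds with high probability.*

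- *(i) The matrices $W_\ell,V,G,H$ have norm $O(1)$. For $n$ in layer $\ell$, we have $|z_n|\lesssim1$ and $r_n=\bar r_\ell+\tilde O(\mu)$.*
- *(ii) We have $|G_{nm}|\lesssim\mu$, and $|\langle v_n,v_m\rangle|\lesssim\mu$ for $n\ne m$.*
- *(iii) For any given matrix $A$ independent of $a$, we have $\|Ac\|\lesssim\mu\|A\|_F$. In particular, $\|c\|_\infty\lesssim\mu$.*
- *(iv) For $m$ in a layer $j<L$,*
$$\omega_m:=\sum_{n\text{ in layer }j+1}W_{nm}\langle u_n,u_m\rangle=\frac{k_{j+1}\,r_m}{k_j\,\bar r_{j+1}}\,h_{1,m}+\tilde O(\mu).$$
- *(v) The families $\sqrt d\,c_n$, $h_{1,n}$, $h_{2,n}$ and $h_{4,n}$ are non-degenerate. So is $h_{3,n}$ outside the first layer. The restriction of $c\odot h_2$ to each layer has norm at least $1/\mathrm{polylog}\,d$.*

*Proof.* (i) Gaussian matrices with these dimensions and variances have norm $O(1)$, and $\|D_\ell\|\le\sqrt2$. For $\ell\ge2$, given the lower layers, the $z_n$ in layer $\ell$ are independent centered Gaussians. Their variance is the average of $h_{0,m}^2$ over layer $\ell-1$. By induction and Bernstein's inequality, it equals $q_\ell+\tilde O(\mu)$.

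Put $J_0=I$ and $J_\ell=D_\ell V_\ell$. Then $v_n$ is $J_{\ell-1}^T$ applied to an independent Gaussian row of $W_\ell$. Hence $r_n^2=\|J_{\ell-1}\|_F^2/k_{\ell-1}+\tilde O(\mu)$. Since $\|J_\ell\|_F^2=\sum_nh_{1,n}^2r_n^2$, another induction gives the claim about $r_n$.

(ii) We may assume that $n$ is in a layer at least as high as $m$. Each quantity is zero or is the inner product of the incoming weights of $n$ with an independent vector of norm $O(1)$.

(iii) Condition on everything except $a$, and use $\|AH^T\|_F=O(\|A\|_F)$.

(iv) The vector $\gamma=J_ju_m$ is independent of $W_{j+1}$, has norm $O(1)$, and satisfies $\gamma_m=h_{1,m}r_m$. By (i) and (ii),
$$\omega_m=(W_{j+1}^TW_{j+1}\gamma)_m/\bar r_{j+1}+\tilde O(\mu).$$
Bernstein's inequality applied to the rows of $W_{j+1}$ gives the claim.

(v) Let $\gamma$ depend only on the layers below $\ell$. With probability at least $1/2$, a row of $W_\ell$ satisfies both $|z_n|\le10$ and $|(W_\ell\gamma)_n|\ge\|\gamma\|/(10\sqrt{k_{\ell-1}})$. The rows are conditionally independent, so $\|D_\ell W_\ell\gamma\|=\Omega(\|\gamma\|)$ with overwhelming probability. Iterating shows that every column of $H$ has norm $\Omega(1)$. Thus $\sqrt d\,c_n$ is conditionally Gaussian with variance $\Omega(1)$.

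In the first layer, $\zeta_n=0$. In the other layers, $\zeta_n$ is conditionally Gaussian with variance bounded above and below by positive constants that depend only on $L$. By (9), each listed quantity $t_n$ satisfies
$$\mathbb P(|t_n|\le t)=O(t^{\kappa}+d^{-1})$$
for some $\kappa=\kappa(L)>0$. Markov's inequality with $t=d^{-\epsilon}$ gives non-degeneracy. With $t=1/\log d$, it gives the last assertion. ∎

**Proof of Lemma 2.** The $b_m$ are the columns of $V^T\mathrm{diag}(c\odot h_2)G$. This matrix has norm $\tilde O(\mu)$. For all $m,n$, including $m=n$,
$$
\langle b_m,v_n\rangle=\sum_ic_i\,h_{2,i}G_{im}\langle v_i,v_n\rangle=\tilde O(\mu^2) \tag{10}
$$
by Lemma 7(iii), because the vector paired with $c$ has norm $\tilde O(\mu)$. In the last layer, $b_m=0$. For $m$ in a layer $j<L$, we claim that
$$
|\langle b_m,b_n\rangle|\lesssim\mu^3\quad(n\ne m),\qquad\|b_m\|\ge\mu/\mathrm{polylog}\,d. \tag{11}
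$$

Let $\xi$ be column $m$ of $W_{j+1}$. Let $R$ have columns $e_i+h_{1,i}Ge_i$ for $i$ in layer $j+1$, where $e_i$ is a coordinate vector. Put $M:=V^T\mathrm{diag}(c\odot h_2)R$. Then $Ge_m=R\xi$ and $b_m=M\xi$.

Replace $\xi$ by an independent copy $\xi'$, and mark all quantities of the new network by primes. The new network has the same law and is independent of $\xi$. Since $z_{j+1}-z'_{j+1}=h_{0,m}(\xi-\xi')$, and the later layers are $O(1)$-Lipschitz, we have $\|z-z'\|\lesssim1$. Telescoping the products gives $\|V-V'\|_F\lesssim1$ and $\|H-H'\|_F\lesssim1$. It follows that $\|c-c'\|\lesssim\mu$, and then that $\|c\odot h_2-c'\odot h_2'\|\lesssim\mu$.

Suppose $\gamma,\gamma'$ are independent of $a$, with $\|\gamma\|_\infty\lesssim\mu$ and $\|\gamma-\gamma'\|\lesssim\mu$. Then
$$
\begin{aligned}
&\|V^T(c\odot h_2\odot\gamma)-V'^T(c'\odot h_2'\odot\gamma')\|\\
&\quad\le\|(V-V')^T\mathrm{diag}(h_2\odot\gamma)\,c\|+\|V'\|\big(\|c\odot h_2-c'\odot h_2'\|\,\|\gamma\|_\infty+\|c'\odot h_2'\|_\infty\|\gamma-\gamma'\|\big)\lesssim\mu^2 .
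\end{aligned}
$$
The first term is bounded by Lemma 7(iii).

The pairs $(R\xi,R'\xi)$ and $(Ge_n,G'e_n)$, for $n\ne m$, satisfy these hypotheses. To check this, telescope with the unprimed factors on the right. Each term is a bounded matrix applied either to $D_\ell-D_\ell'$ times a block of $\gamma$, or to $(\xi-\xi')h_{1,m}G_{mn}$. Both have norm $\tilde O(\mu)$. Consequently,
$$
\|b_m-M'\xi\|\lesssim\mu^2,\qquad\|b_n-b_n'\|\lesssim\mu^2 .
$$
By independence, $|\langle M'\xi,b_n'\rangle|\lesssim\mu\|M'\|\|b'_n\|\lesssim\mu^3$. This proves the first part of (11).

Independence also gives $\|M'\xi\|^2=\|M'\|_F^2/k_j+\tilde O(\mu^3)$. Column $i$ of $M'$ is $c_i'h_{2,i}'v_i'+h_{1,i}'b_i'$. By (10), its component along $u_i'$ is $c_i'h'_{2,i}r_i'+\tilde O(\mu^2)$. Lemma 7(v) and the bound on $c\odot h_2-c'\odot h_2'$ now give $\|M'\|_F\ge1/\mathrm{polylog}\,d$. This proves the second part. Every estimate involving a primed network holds with overwhelming probability, so (11) holds for all $m,n$ at once.

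Thus $E_m=\mathrm{span}(u_m,b_m)$ below the last layer. By (10), (11) and Lemma 7, the unit vectors $u_m$ and $b_m/\|b_m\|$ have pairwise inner products $\tilde O(\mu)$ and form a matrix of norm $\tilde O(1)$. This gives (B.1).

Below the last layer, $\beta_m\ge h_{2,m}/\mathrm{polylog}\,d$. In the last layer, $\beta_m=\sqrt d\,|c_mh_{3,m}|r_m^3$. Since $L\ge2$, Lemma 7(v) gives (B.2). ∎

## C Responses of One and Two Neurons (Lemma 3)

Substitute $x=t_1u_n+t_2u_m$ in (2). We work with Taylor series in $(t_1,t_2)$ truncated at degree eight, and all bounds are coefficientwise. The series $Y_i$ have no constant term. The series $\nu_i$ start at degree two and have bounded coefficients. Call $i$ *ordinary* if $i\notin\{n,m\}$.

By induction on the layer, $Y_i=\tilde O(\mu)$ for ordinary $i$, while $Y_n=r_nt_1+\tilde O(\mu)$ and $Y_m=r_mt_2+\tilde O(\mu)$. Indeed, Lemma 7(ii) controls $Vx$, and each entry of $G\nu(Y)$ is $\tilde O(\mu(2+N\mu^2))=\tilde O(\mu)$.

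It follows that the ordinary entries of $\nu(Y)$ form a vector of Euclidean norm $\tilde O(\mu)$. Define
$$
A_i(t_1):=\langle v_i,u_n\rangle t_1+G_{in}\nu_n(r_nt_1),\qquad A'_i(t_2):=\langle v_i,u_m\rangle t_2+G_{im}\nu_m(r_mt_2).
$$
By (2) and $\|G\|=O(1)$, the ordinary entries of $Y-A-A'$ also have Euclidean norm $\tilde O(\mu)$. Since $Y_i,A_i,A_i'=\tilde O(\mu)$, we obtain for ordinary $i$
$$
\nu_i(Y_i)=\tfrac12h_{2,i}(A_i+A_i')^2+\Delta_i,\qquad\|\Delta\|\lesssim\mu^2. \tag{12}
$$
The vector $\Delta$ is independent of $a$, so $|c^T\Delta|\lesssim\mu^3$. The ordinary neurons therefore contribute
$$
r_n^ph_{p,n}\;r_m^4h_{4,m}\sum_ic_ih_{2,i}G_{in}G_{im}+\tilde O(\mu^3)
$$
to $\partial_{t_1}^p\partial_{t_2}^4F$ at zero. The terms $i=n,m$ of this sum vanish.

Now let $i$ be an ordinary neuron in a layer below $n$. Because $m$ is in the layer just below $n$, we have $G_{in}=G_{im}=0$. The square in (12) is then a quadratic form in $(t_1,t_2)$. Substituting (12) into (2) gives
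$$
Y_m=r_mt_2+Q_m+\tilde O(\mu^2),\qquad Y_n=r_nt_1+W_{nm}\nu_m(r_mt_2)+Q_n+\tilde O(\mu^2).
$$
Here $Q_m,Q_n$ are polynomials of degree at most two with coefficients $\tilde O(\mu)$. Up to $\tilde O(\mu^2)$, we thus have
$$
\begin{aligned}
\nu_m(Y_m)&=\nu_m(r_mt_2)+\nu_m'(r_mt_2)Q_m,\\
\nu_n(Y_n)&=\nu_n(r_nt_1)+\nu_n'(r_nt_1)\big(W_{nm}\nu_m(r_mt_2)+Q_n\big).
\end{aligned}
$$
For $p\ge3$, only the term containing $W_{nm}$ has a coefficient at $t_1^pt_2^4$. These two neurons therefore contribute $c_nr_n^ph_{p+1,n}W_{nm}r_m^4h_{4,m}+\tilde O(\mu^3)$. This proves (5).

For (4), take $x=t_1u_n$ and treat every $i\ne n$ as ordinary. Then $c_n\nu_n(Y_n)=c_n\nu_n(r_nt_1)+\tilde O(\mu^2)$. The other neurons contribute $\tilde O(\mu^2)$ by Lemma 7(iii). A union bound over $n,m$ completes the proof. ∎

## D Robust Block Decomposition (Theorem 4)

Write $T=\sum_mT^m$, where $T^m=\mathrm{Sym}(u_m\otimes u_m\otimes w_m)$. For a tensor $S$, let $S_x:=S[x,\cdot,\cdot]$, and let $S_i$ be its coordinate slices. Let $\|S\|_\flat$ be the operator norm of its $d\times d^2$ flattening.

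Let the columns of $A$ consist of orthonormal bases of the spaces $E_m$. Then $T=A^{\otimes3}\mathbf T$ for a block diagonal tensor $\mathbf T$. By (B.1), $\|A\|\lesssim1$, and so $\|T\|_\flat\lesssim1$. The matrix $\Gamma=A^TA$ has identity blocks on its diagonal and blocks of norm $\tilde O(\mu)$ elsewhere.

**Step 1: Clipping.** Let $Q$ project onto the left singular vectors of the flattening of $\hat T$ whose singular values exceed $2B$. Set $T':=(I-Q)^{\otimes3}\hat T$. Then $\|T'\|_\flat\le2B$. With $Q$ acting on the first mode,
$$
\|Q\hat T\|_F\le B\sqrt{\mathrm{rank}\,Q}+\|\hat T-T\|_F\le\tfrac12\|Q\hat T\|_F+\|\hat T-T\|_F .
$$
Summing over the three modes gives $\|T'-T\|_F\le7d^{1/2-1/40}$.

**Step 2: Lifting.** For a tensor $S$, let $M(S)$ be the linear map $x\otimes x'\mapsto S_xS_{x'}$. Put $\Psi(S):=M(S)^TM(S)$, a $d^2\times d^2$ matrix.

The entries of $M(S)$ are $\sum_bS_{iab}S_{jbc}$. Applying the first factor as a map $i\mapsto(a,b)$ and the second as a map $(j,b)\mapsto c$ shows that $\|M(S)\|\le\|S\|_\flat^2$. Applying either factor as a map from the index $b$ shows that $\|M(T')-M(T)\|_F\le4B\|T'-T\|_F$. Hence
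$$
\|\Psi(T')-\Psi(T)\|_F\le32B^3\|T'-T\|_F .
$$

Up to the order of its indices, $\Psi(T)$ is $A^{\otimes4}$ applied to the array $\mathrm{tr}(\mathbf T_{i_1}\Gamma\mathbf T_{i_2}\Gamma\mathbf T_{i_3}\Gamma\mathbf T_{i_4}\Gamma)$. The entries with all four indices in one block give $\sum_m\Psi(T^m)$. Any other entry, with indices in blocks $m_1,\dots,m_4$, is $\tilde O(\prod_t\|\Gamma_{m_tm_{t+1}}\|)$, where $m_5=m_1$. At least one edge of this cycle joins different blocks. Bound that edge by $\tilde O(\mu)$ and sum along the remaining path. The squares of these entries sum to
$$
\tilde O\big(\mu^2N(1+N\mu^2)^3\big)=\tilde O(1).
$$
Thus $\|\Psi(T)-\sum_m\Psi(T^m)\|_F\lesssim1$.

Let the columns of $A_2$ consist of orthonormal bases of the spaces $E_m\otimes E_m$. Then $\|A_2^TA_2-I\|_F^2\lesssim N^2\mu^4\lesssim1$. The polar decomposition gives a matrix $O$ with orthonormal columns and $\|A_2-O\|_F\lesssim1$. Write $\sum_m\Psi(T^m)=A_2\Lambda A_2^T$, where $\Lambda\succeq0$ is block diagonal and $\|\Lambda\|\lesssim1$. We conclude that
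$$
\|\Psi(T')-O\Lambda O^T\|_F\le d^{1/2-1/40+o(1)}. \tag{13}
$$

**Step 3: Equalizing the blocks.** We first show that the smallest eigenvalues of the blocks $\Lambda_m$ are non-degenerate. If $E_m$ is a line, then $\Lambda_m=\beta_m^4$. Otherwise write $w_m=\alpha u_m+\beta_mu_m^\perp$, with $u_m^\perp$ a unit vector orthogonal to $u_m$. In this basis,
$$
T^m_{u_m^\perp}=\tfrac{\beta_m}3J_1,\qquad T^m_{u_m}=\alpha J_1+\tfrac{\beta_m}3J_2,\qquad J_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
So $J_1$ and $J_2$ are slices along vectors of norm $\tilde O(\beta_m^{-2})$. Their four pairwise products form a basis of the $2\times2$ matrices. Therefore $\lambda_{\min}(\Lambda_m)\ge\beta_m^8/\mathrm{polylog}\,d$.

Let $\chi(t):=\min(1,d^{1/80}t)$ for $t\ge0$, and compute $\Pi:=\chi(\Psi(T'))$. By (B.2), $\chi(\Lambda_m)=I$ for most $m$. Equations (6) and (13) give
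$$
\Pi\approx O\chi(\Lambda)O^T\approx OO^T\approx\sum_mP_m\otimes P_m .
$$

Rearrange the entries by $\Pi^\circ_{(ik),(jl)}:=\Pi_{(ij),(kl)}$, and symmetrize the resulting matrix. Then $\Pi^\circ\approx\sum_m\mathrm{vec}(P_m)\mathrm{vec}(P_m)^T$. Put $p_m:=\mathrm{vec}(P_m)/\|P_m\|_F$. As in Step 2, there are orthonormal vectors $o_m$ with $\sum_m\|o_m-p_m\|^2\lesssim1$. Hence $\Pi^\circ\approx\sum_m(\dim E_m)\,o_mo_m^T$.

The last matrix has eigenvalues in $\{0,1,2\}$. Let $\Omega$ be the spectral projector of $\Pi^\circ$ for eigenvalues at least $1/2$. By (6) with $K=2$,
$$
\Omega\approx\Omega_0:=\sum_mo_mo_m^T .
$$

**Step 4: Nearly commuting slices.** Draw $R=\lceil10\log d\rceil$ standard Gaussian vectors $\xi_t\in\mathbb R^d$, and compute $X_t:=\Omega\,(T'_{\xi_t}\otimes I)\,\Omega$. Define $\kappa_m:=T^m[\cdot,P_m]/\dim E_m$. This vector lies in $E_m$, and the slices in Step 3 show that $\|\kappa_m\|\ge\beta_m/6$. We claim that, with high probability,
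$$
X_t\approx X_t^0:=\sum_m\langle\xi_t,\kappa_m\rangle\,o_mo_m^T\qquad\text{for all }t. \tag{14}
$$

The bound for Gaussian matrix series gives $\|T'_{\xi_t}\|\lesssim B$. We may therefore replace $\Omega$ by $\Omega_0$, and then replace $o_m,o_n$ by $p_m,p_n$ in the entries $\langle o_m,(T'_{\xi_t}\otimes I)o_n\rangle$. The new entries are $\mathrm{tr}(P_mT'_{\xi_t}P_n)/\sqrt{\dim E_m\dim E_n}$.

The squares of the off-diagonal entries sum to at most
$$
\sum_{m\ne n}\|P_nP_m\|_F^2\,\|P_mT'_{\xi_t}P_n\|_F^2\lesssim\mu^2\|A\|^4\|T'_{\xi_t}\|_F^2\le d^{o(1)} .
$$
The diagonal entries are $\langle\xi_t,T'[\cdot,P_m]\rangle/\dim E_m$. We have $\sum_m\|(T'-T)[\cdot,P_m]\|^2\lesssim\|T'-T\|_F^2$. For $n\ne m$, the vector $T^n[\cdot,P_m]$ lies in $E_n$ and has norm $\tilde O(\mu^2)$. The sum of these vectors has norm $\tilde O(\|A\|\sqrt N\mu^2)=\tilde O(\mu)$. Gaussian tail bounds now give (14).

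**Step 5: Separating the blocks.** Fix $\delta_1>0$ such that the errors in (14) are $O(d^{1/2-\delta_1})$, and put $\theta=d^{-\delta_1/2}$. Choose $(1/\theta)$-Lipschitz functions $\phi_+,\phi_-$ with $\phi_+^2+\phi_-^2=1$ and $\phi_\pm(t)=1$ for $\pm t\ge\theta$. The sine and cosine of a piecewise linear angle will do. For each string $\mathsf s\in\{+,-\}^R$, compute
$$
K_{\mathsf s}:=\phi_{\mathsf s_R}(X_R)\cdots\phi_{\mathsf s_1}(X_1)\,\Omega .
$$

Define $K^0_{\mathsf s}$ in the same way from $X_t^0$ and $\Omega_0$. Let $\Delta_t^2$ be the sum of $\|K_{\mathsf s}-K^0_{\mathsf s}\|_F^2$ over strings of length $t$. We have
$$
K_{\mathsf s\pm}-K^0_{\mathsf s\pm}=\phi_\pm(X_t)(K_{\mathsf s}-K^0_{\mathsf s})+\big(\phi_\pm(X_t)-\phi_\pm(X_t^0)\big)K^0_{\mathsf s}.
$$
The first terms have total squared norm $\Delta_{t-1}^2$, since $\phi_+^2+\phi_-^2=1$. For the second terms, use $\sum_{\mathsf s}K_{\mathsf s}^0K_{\mathsf s}^{0\,T}=\Omega_0\preceq I$ and (6). This gives
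$$
\Delta_t\le\Delta_{t-1}+\sqrt2\,\|X_t-X_t^0\|_F/\theta .
$$
The errors therefore add over the $R$ rounds, and $\Delta_R^2=O(d^{1-\delta})$.

Call $m$ *clean* if $|\langle\xi_t,\kappa_m\rangle|\ge\theta$ for every $t$. Most $m$ have $\|\kappa_m\|\ge\sqrt\theta$. Each of these is clean with probability $1-O(R\sqrt\theta)$. Hence, with high probability, most $m$ are clean.

For distinct $m,n$ with $\kappa_m,\kappa_n\ne0$, the variables $\langle\xi_t,\kappa_m\rangle$ and $\langle\xi_t,\kappa_n\rangle$ have correlation $\tilde O(\mu)$. Their signs agree in every round with probability at most $(2/3)^R\le d^{-4}$. So, with high probability, the clean indices have distinct sign strings.

Let $K^1_{\mathsf s}=o_mo_m^T$ if $\mathsf s$ is the string of a clean index $m$, and $K^1_{\mathsf s}=0$ otherwise. Then $\sum_{\mathsf s}\|K^0_{\mathsf s}-K^1_{\mathsf s}\|_F^2$ equals the number of indices that are not clean. Therefore
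$$
\sum_{\mathsf s}\|K_{\mathsf s}-K_{\mathsf s}^1\|_F^2=O(d^{1-\delta}). \tag{15}
$$

Keep the strings with $\|K_{\mathsf s}\|_F\ge1/2$, and stop if there are more than $2N$. By (15), only $O(d^{1-\delta})$ kept strings belong to no clean index. Also, for most $m$, the string of $m$ is kept and $\|K_{\mathsf s}-p_mp_m^T\|_F$ is small.

For each kept string, reshape the top left singular vector of $K_{\mathsf s}$ into a $d\times d$ matrix. Let $\hat P$ project onto its left singular vectors with singular values at least $0.6$. There are at most two, and we discard the string if there are none. The nonzero singular values of $P_m/\|P_m\|_F$ are at least $1/\sqrt2$. Hence $\|\hat P_m-P_m\|_F$ is small for most $m$.

**Step 6: Finding the direction in a block.** Three bounds control the restriction of $T'$ to a recovered block:
$$
\begin{gathered}
\|(\hat P_m^{\otimes3}-P_m^{\otimes3})T'\|_F=O(B\|\hat P_m-P_m\|_F),\\
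\sum_m\|P_m^{\otimes3}(T'-T)\|_F^2\lesssim\|T'-T\|_F^2,\qquad\|P_m^{\otimes3}T-T^m\|_F\lesssim N\mu^3 .
\end{gathered}
$$
So $\|\hat P_m^{\otimes3}T'-T^m\|_F$ is small for most $m$.

Minimize $\|\hat P_m^{\otimes3}T'-\mathrm{Sym}(\hat u\otimes\hat u\otimes\hat w)\|_F$ over $\hat u$ in a $1/d$-net of the unit vectors in the range of $\hat P_m$, and over $\hat w$ by least squares. Output $\hat u$. Comparison with the net point nearest to $u_m$ shows that $\eta:=\|T^m-\mathrm{Sym}(\hat u\otimes\hat u\otimes\hat w)\|_F$ is small for most $m$.

Suppose $\hat u\ne\pm u_m$. Let $e\in\mathrm{span}(u_m,\hat u)$ be a unit vector orthogonal to $\hat u$, with $t:=\langle u_m,e\rangle>0$. Then $t$ is the sine of the angle between $u_m$ and $\hat u$. Contracting twice with $e$ annihilates the fitted tensor, so
$$
\|t^2w_m+2t\langle w_m,e\rangle u_m\|\le3\eta .
$$
Taking the inner product with $e$ gives $t^2|\langle w_m,e\rangle|\le\eta$. Multiplying the display by $t$ then gives $t^3\|w_m\|\le5\eta$. By (B.2), $t$ is small for most $m$.

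The dominant cost is $O(2^R)=O(d^7)$ operations on $d^2\times d^2$ matrices, which is $O(d^{13})$. ∎

## E Recovery of the Weights (Theorem 5)

Let $\mathrm{clip}(X)$ be the matrix obtained from $X$ by deleting its singular values above $2B$. Clipping commutes with permutations, sign changes and padding by zeros.

**Lemma 8.** *Let $X$ have $O(d)$ rows and $\|X\|\le B$. Suppose $\hat X-X$ is the sum of a matrix of rank $O(d^{1-\delta})$ and a matrix of nuclear norm $O(d^{1-\delta})$. Then $\mathrm{clip}(\hat X)\approx X$. In particular, this holds if $\hat X\approx X$.*

*Proof.* All but $O(d^{1-\delta/2})$ singular values of $\hat X-X$ are at most $d^{-\delta/2}$. By Weyl's inequality, clipping changes $\hat X$ by a matrix of rank $O(d^{1-\delta/2})$. So $\mathrm{clip}(\hat X)-X$ also has only $O(d^{1-\delta/2})$ singular values above $d^{-\delta/2}$. None exceeds $3B$. Summing their squares proves the claim. ∎

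**Evaluating the moments.** By Lemmas 1 and 2, Theorem 4 applies to $\sqrt d\,\hat T_3$. Pad the output list and the set of neurons with zero vectors so that they share an index set. There are signs $\varepsilon_n$ such that $\|\hat u_n-\varepsilon_nu_n\|$ is small for most $n$.

For $p\le4$, let $U^{(p)}$ have rows $(\varepsilon_nu_n)^{\otimes p}$. The Schur product inequality gives $\|U^{(p)}\|\le\|U^{(1)}\|=O(1)$. Let $\hat U^{(p)}$ be the clipped matrix with rows $\hat u_n^{\otimes p}$. By Lemma 8, $\hat U^{(p)}\approx U^{(p)}$.

Regard a tensor of order $p+p'$ as a $d^p\times d^{p'}$ matrix. Replace one factor at a time and use $\|XX'\|_*\le\|X\|_F\|X'\|_F$. Together with Lemma 1, this gives
$$
\sqrt d\,\big\|\hat U^{(p)}\,\hat T_{p+p'}\,\hat U^{(p')T}-U^{(p)}\,\nabla^{p+p'}F(0)\,U^{(p')T}\big\|_*=O(d^{1-\delta}). \tag{16}
$$
Let $\hat\tau_{p,n}$ be the diagonal entries of $\sqrt d\,\hat U^{(1)}\hat T_p\hat U^{(p-1)T}$. The nuclear norm bounds the $\ell_1$ norm of the diagonal. By (4) and (16), $\hat\tau_{p,n}-\varepsilon_n^p\tau_{p,n}$ is small for most $n$ and $2\le p\le5$.

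**Layers and offsets.** For $n$ in layer $\ell$, equation (9) gives the following identities, with the index $n$ omitted from $\tau$:
$$
\frac{\tau_3^2-\tau_2\tau_4}{\tau_2^2}=\frac{r_n^2}{s_\ell^2},\qquad z_n=-\frac{s_\ell^2\,\tau_3}{r_n\tau_2},\qquad\tau_4^2-\tau_3\tau_5=\tau_2^2\,\frac{r_n^4}{s_\ell^4}\,(1+\zeta_n^2). \tag{17}
$$
By Lemma 7(v), both $\tau_2$ and $\tau_4^2-\tau_3\tau_5$ are non-degenerate.

The constants $\bar r_\ell^2/s_\ell^2$ strictly decrease with $\ell$. Indeed, Parseval's identity gives
$$
s_{\ell+1}^2=\sum_{p\ge1}\frac{s_\ell^{2p}}{p!}\,\mathbb E\,\sigma_\ell^{(p)}(\sqrt{q_\ell}\,\xi)^2>s_\ell^2\,\frac{\bar r_{\ell+1}^2}{\bar r_\ell^2}.
$$
The first ratio in (17) does not change when $\tau_p$ is replaced by $\varepsilon_n^p\tau_p$. Compute it from $\hat\tau$, and assign each list entry to the layer with the nearest constant. Most assignments are correct. We treat an incorrect one as a missed neuron in one layer and a spurious neuron in another.

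Compute $\hat z_n$ from the second formula in (17), using $\hat\tau$ and $\bar r_\ell$, and truncate it to $[-B,B]$. Then $\hat z\approx\varepsilon\odot z$. Throughout, a quotient with zero denominator is set to zero.

**Weights.** Since $\tau_{4,n}r_n^3h_{3,n}=\tau_{3,n}r_n^4h_{4,n}$, the term $X_{nm}$ cancels from the following combination of (5):
$$
\tau_{4,n}S^{(3)}_{nm}-\tau_{3,n}S^{(4)}_{nm}=\frac{\tau_{4,n}^2-\tau_{3,n}\tau_{5,n}}{r_n}\;W_{nm}\;r_m^4h_{4,m}+\tilde O(\mu^2). \tag{18}
$$
Let $\hat S^{(p)}:=\sqrt d\,\hat U^{(p)}\hat T_{p+4}\hat U^{(4)T}$. For $m$ assigned to layer $j$ and $n$ assigned to layer $j+1$, put
$$
\tilde W_{nm}:=\frac{\bar r_{j+1}\big(\hat\tau_{4,n}\hat S^{(3)}_{nm}-\hat\tau_{3,n}\hat S^{(4)}_{nm}\big)}{(\hat\tau_{4,n}^2-\hat\tau_{3,n}\hat\tau_{5,n})\;\bar r_j^4\,\sigma_j^{(4)}(\hat z_m)} .
$$
The function $\sigma_j^{(4)}$ is even. The signs therefore multiply the ideal numerator by $\varepsilon_n$ and leave the denominator unchanged.

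Fix $\epsilon>0$ much smaller than the current $\delta$. By non-degeneracy, we can discard $O(d^{1-\delta'})$ rows and columns, for some $\delta'>0$, so that both factors in the denominator have magnitude at least $d^{-\epsilon}$ and all scalar estimates have error $O(d^{-\delta})$. The discarded part has rank $O(d^{1-\delta'})$.

On the remaining submatrix, use (16), (18) and $\|S^{(p)}\|_*\le\sqrt N\|S^{(p)}\|_F\lesssim d$. They bound the nuclear norm of $(\tilde W_{nm}-\varepsilon_nW_{nm})$ by $d^{O(\epsilon)}(d^{1-\delta}+\sqrt d)$. Lemma 8 gives
$$
\hat W_{j+1}:=\mathrm{clip}(\tilde W)\approx\mathrm{diag}(\varepsilon)\,W_{j+1}.
$$
Let $\hat U_j$ consist of the rows of $\hat U^{(1)}$ assigned to layer $j$. Since $\bar r_1=1$, we also have $\hat W_1:=\hat U_1\approx\mathrm{diag}(\varepsilon)W_1$.

**Signs.** For $j<L$, compute the diagonal of $\hat W_{j+1}^T\hat U_{j+1}\hat U_j^T$. All three factors have norm at most $2B$, so this diagonal is $\approx(\varepsilon_m\omega_m)_m$. By Lemma 7(iv) and (v), its sign equals $\varepsilon_m$ for most $m$.

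Compute these signs for all $j<L$, and then multiply the rows of $\hat W_j$ and the entries of $\hat z_j$ by them. The $O(d^{1-\delta})$ incorrect signs add $\tilde O(d^{1-\delta})$ to the squared errors. Only the signs in layer $L$ remain undetermined. ∎

## F From Weights to Prediction (Theorem 6)

Define the reconstructed network by $\hat x_0=x$, $\hat g_1=\hat W_1x$, and
$$
\hat x_\ell=\sigma(\hat g_\ell),\qquad\hat g_{\ell+1}=\hat z_{\ell+1}+\hat W_{\ell+1}(\hat x_\ell-\hat m_\ell).
$$
Here $\hat m_\ell$ is the average of $\hat x_\ell$ over $d^2$ freshly simulated Gaussian inputs. All these maps are $d^{o(1)}$-Lipschitz, so $\|\hat m_\ell-\mathbb E_x\hat x_\ell\|\le1$ with high probability. Stage iv) uses the features
$$
\phi(x):=\big(1,\ x,\ \hat x_1,\dots,\hat x_{L-1},\ \sigma(\hat g_L),\ \sigma(-\hat g_L)\big).
$$

Both signs of the last layer are present, so we may assume in the analysis that its signs are correct. We pad both networks as in Theorem 5 and put $\Delta_\ell:=\hat W_\ell-W_\ell$. From now on, $\mathbb E$ averages over $x$ only.

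**Forward errors.** The map $x\mapsto x_\ell$ is $O(1)$-Lipschitz, so Poincaré's inequality gives $\|\mathrm{Cov}(x_\ell)\|=O(1)$. We have
$$
\begin{aligned}
\hat g_{\ell+1}-g_{\ell+1}={}&(\hat z_{\ell+1}-\mathbb Eg_{\ell+1})+\hat W_{\ell+1}(\mathbb E\hat x_\ell-\hat m_\ell)\\
&+\hat W_{\ell+1}\big(\hat x_\ell-x_\ell-\mathbb E(\hat x_\ell-x_\ell)\big)+\Delta_{\ell+1}(x_\ell-\mathbb Ex_\ell).
\end{aligned}
$$
Lemma 1 and Theorem 5 control the first term. The last term has expected squared norm $O(\|\Delta_{\ell+1}\|_F^2)$. By induction, there is $\delta_2>0$ such that, for all $\ell$,
$$
\mathbb E\|\hat g_\ell-g_\ell\|^2+\|\Delta_\ell\|_F^2=O(d^{1-\delta_2}). \tag{19}
$$

**A corrected readout.** Put $\eta=d^{-\delta_2/3}$. Let $\tilde\sigma'(t):=\sqrt2\min(1,\max(0,t/\eta))$, a Lipschitz version of $\sigma'$. Define backward vectors for the true network by
$$
\gamma_L=a,\qquad\lambda_\ell(x)=\tilde\sigma'(g_\ell)\odot\gamma_\ell,\qquad\gamma_{\ell-1}=W_\ell^T\lambda_\ell .
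$$
Consider the predictor
$$
f^\circ:=a^T\hat x_L-\sum_{\ell=1}^L(\mathbb E\lambda_\ell)^T\Delta_\ell\,\hat x_{\ell-1}+\text{constant},
$$
with the constant chosen so that $\mathbb Ef^\circ=\mathbb Ef$. The subtracted sum is a first-order bias correction of the kind used in semiparametric estimation (Chernozhukov et al., 2018). The function $f^\circ$ is linear in $\phi$, with coefficient norm at most $d^{1/2+o(1)}$. It is needed only for the analysis.

Let $\Sigma_\ell$, $\hat\Sigma_\ell$ and $\tilde\Sigma_\ell$ be the diagonal matrices of $\sigma'(g_\ell)$, $\sigma'(\hat g_\ell)$ and $\tilde\sigma'(g_\ell)$, with $\sigma'(0)=0$. Almost everywhere, the Jacobians satisfy
$$
\begin{aligned}
\nabla(\hat x_\ell-x_\ell)={}&\tilde\Sigma_\ell\big(W_\ell\nabla(\hat x_{\ell-1}-x_{\ell-1})+\Delta_\ell\nabla\hat x_{\ell-1}\big)\\
&+(\hat\Sigma_\ell-\tilde\Sigma_\ell)\nabla\hat g_\ell-(\Sigma_\ell-\tilde\Sigma_\ell)\nabla g_\ell .
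\end{aligned}
$$
Multiply by $\gamma_\ell^T$ and sum over $\ell$. The terms containing $W_\ell$ telescope, which leaves
$$
\begin{aligned}
\nabla(f^\circ-f)={}&\sum_\ell(\lambda_\ell-\mathbb E\lambda_\ell)^T\Delta_\ell\nabla\hat x_{\ell-1}\\
&+\sum_\ell\gamma_\ell^T\big[(\hat\Sigma_\ell-\tilde\Sigma_\ell)\nabla\hat g_\ell-(\Sigma_\ell-\tilde\Sigma_\ell)\nabla g_\ell\big].
\end{aligned} \tag{20}
$$
All Jacobians on the right have norm at most $d^{o(1)}$.

For fixed $x$ and $W_1,\dots,W_L$, the vector $\gamma_\ell$ is a matrix of norm $O(1)$ applied to $a$. By Fubini's theorem and Markov's inequality, with high probability $\|\gamma_\ell(x)\|_\infty\lesssim\mu$ outside a set of inputs of measure $d^{-10}$. On that set, $\|\gamma_\ell\|=O(1)$, so its contribution below is negligible.

Differentiating the backward recursion gives $\|\nabla\lambda_\ell\|=O(\eta^{-1}\max_j\|\gamma_j\|_\infty)$. Poincaré's inequality then yields $\|\mathrm{Cov}(\lambda_\ell)\|\lesssim1/(d\eta^2)$. This bound concerns only the true network, so it applies however $\Delta_\ell$ depends on the weights. By (19), the first sum in (20) has expected squared norm at most $d^{-\delta_2+o(1)}/\eta^2$.

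In the second sum, a diagonal entry of $\hat\Sigma_\ell-\tilde\Sigma_\ell$ or $\Sigma_\ell-\tilde\Sigma_\ell$ is nonzero only if $|g_n|\le\eta$ or $|\hat g_n-g_n|\ge\eta$. Neurons added to the true network by padding have $\gamma_n=0$. For every other neuron, (8) shows that $g_n$ is conditionally Gaussian with variance at least $1/2$, except with probability $O(1/d)$. So, with high probability, $\mathbb E\,\#\{n:|g_n|\le\eta\}\lesssim d\eta$, where only these neurons are counted.

By (19), the expected number of neurons with $|\hat g_n-g_n|\ge\eta$ is $O(d^{1-\delta_2}/\eta^2)$. The second sum therefore has expected squared norm at most $d^{o(1)}(\eta+d^{-\delta_2}/\eta^2)$. Applying Poincaré's inequality to $f^\circ-f$ gives
$$
\mathcal E(f^\circ)\le d^{-\delta_2/3+o(1)} .
$$

**Regression.** Let $\hat f=\langle\hat\vartheta,\phi\rangle$ minimize the squared loss over $\|\vartheta\|\le d$ on $d^9$ new examples. We have $\|\phi(x)\|\le d^{o(1)}(\sqrt d+\|x\|)$, and the labels have fourth moment $\tilde O(1)$. By Chebyshev's inequality, the empirical averages of $\phi\phi^T$ and $y\phi$ have Frobenius error at most $d^{-7/2+o(1)}$ with high probability.

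Up to a constant independent of $\vartheta$, the empirical loss is thus within $d^{-3/2+o(1)}$ of $\mathcal E(\langle\vartheta,\phi\rangle)$ on the whole ball. The ball contains the coefficients of $f^\circ$. Hence
$$
\mathcal E(\hat f)\le\mathcal E(f^\circ)+d^{-1}\le d^{-\delta}.
$$

Forming $\hat T_8$ takes $O(d^{17})$ operations, and every other stage takes fewer. ∎
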